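\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\wT}{\widetilde{T}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[thm]

\title{SUPPORT DRIVEN REWEIGHTING WITH OPTIMAL ENTRYWISE ERROR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how large an entry of a compressible signal must be in order to appear in a reconstructed support. Mansour and Y{\i}lmaz showed that, under a restricted isometry condition, weighted $\ell_1$ minimization retains the entries that exceed a multiple of the $\ell_1$ norm of the tail of the signal. Known $\ell_2$ error bounds lower this threshold by a factor $\sqrt{k}$, where $k$ is the size of the support estimate. We prove that a reweighted thresholding stage lowers it by a factor $k/\sqrt{\log N}$ in dimension $N$, apart from an additive term equal to the largest tail entry. The result holds for the same deterministic matrices, for arbitrary magnitudes, for most sign patterns, and simultaneously for all sufficiently accurate support estimates. It follows from a general theorem: if a restricted isometry constant of order slightly larger than $s$ is below one, then any $s$-sparse estimate with $\ell_2$ error $E$ can be refined, without knowing $E$, to an estimate with entrywise error $O(E\sqrt{\log N/s})$. We also show that this order is optimal, that it fails for the worst sign pattern, and that weighted $\ell_1$ minimization alone does not attain it.
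\end{abstract}

\section{Introduction}\label{sec:intro}

Compressed sensing is concerned with recovering a nearly sparse signal $x\in\R^N$ from $n\ll N$ linear measurements $y=Ax$ \cite{CRT,Donoho}. A standard assumption on $A$ is the restricted isometry property (RIP). The constant $\delta_k$ is the smallest number such that
$$(1-\delta_k)\|u\|_2^2\le\|Au\|_2^2\le(1+\delta_k)\|u\|_2^2$$
for all $u$ with at most $k$ nonzero entries. We write $x(i)$ for the $i$th largest entry of $x$ in magnitude, $x_k$ for its best $k$-term approximation, and $T_0$ for the index set of its $k$ largest entries. When an estimate $\wT$ of $T_0$ is available, one can solve
$$\mathop{\mathrm{minimize}}_{u\in\R^N}\ \ \omega\|u_{\wT}\|_1+\|u_{\wT^c}\|_1\quad\text{subject to}\quad Au=y,\qquad\text{(w-BP)}$$
with a weight $\omega\in[0,1]$ \cite{FMSY}. Reweighting algorithms repeat such a step, with weights taken from the previous solution \cite{CWB,MY}. To motivate their support driven algorithm SDRL1, Mansour and Y{\i}lmaz \cite{MY} gave a decay condition on $x$ under which the $k$ largest entries of the solution of (w-BP) form a better support estimate than $\wT$.

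Statements of this kind depend on the error in individual entries. For a general RIP matrix, the best entrywise bound known to us is the $\ell_2$ bound of \cite{FMSY}. Later work weakened the RIP condition \cite{CZ,CLW} but did not change the order of that bound. Sharper entrywise results use more information about $A$. They are known under a coherence condition that requires $n\gtrsim k^2$ \cite{Lounici}, for exactly sparse signals with random support and signs and incoherent matrices \cite{CP}, and for particular random designs such as CountSketch \cite{CCF} and random Fourier samples \cite{NSW}. The closest recent result is due to Chen, Li, Tian and Zhu \cite{CLTZ}. They refine an $\ell_2$ estimate to an entrywise estimate for matrices with i.i.d.\ subgaussian entries, by splitting the rows into independent groups. They also show that of the order of $k^2$ Gaussian measurements are needed if the signal and noise may depend on the matrix. In a different direction, Khajehnejad et al.\ \cite{KXAH} proved that reweighting improves the exact recovery threshold for Gaussian matrices and certain random sparse signals.

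In this paper, we obtain an entrywise bound of optimal order for every RIP matrix. The matrix and the magnitudes of the signal are fixed, and the only randomness is in the signs. Equivalently, the signal is fixed and the columns of $A$ receive random signs, as in the theorem of Krahmer and Ward on Johnson--Lindenstrauss embeddings \cite{KW}. Section \ref{sec:alg} recalls the known guarantees and presents a reweighted thresholding algorithm that starts from the solution of (w-BP). Section \ref{sec:theory} proves that it reduces the entrywise error bound by a factor $\sqrt{k/\log N}$. Section \ref{sec:sharp} shows that the additional stage, the random signs and the logarithm are all needed. Our results concern orders of magnitude, and the constants are large. We do not analyze SDRL1 itself.

\section{Weighted $\ell_1$ minimization and reweighted thresholding}\label{sec:alg}

In this section, we state the earlier guarantees for (w-BP) and then describe the refinement stage.

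\subsection{Weighted $\ell_1$ minimization}

Let $|\wT|=k$, and suppose that the accuracy $|\wT\cap T_0|/k$ is at least $\alpha\ge1/2$. Let $a>1$ with $ak$ an integer, and assume that, for some $\delta>0$,
\begin{equation}\label{eq:RIP}
\delta_{(a+1)k}\le\delta<\frac{a-\gamma^2}{a+\gamma^2},\qquad\gamma=\omega+(1-\omega)\sqrt{2-2\alpha}.
\end{equation}
Denote by $\hat x^\omega$ any solution of (w-BP), and define the weighted tail
$$\sigma=\omega\|x_{T_0^c}\|_1+(1-\omega)\|x_{T_0^c\cap\wT^c}\|_1.$$
Proposition 3.1 of \cite{MY} states that, if the accuracy is $s_0/k\in(1/2,1)$, then the $s_0+d$ largest entries of $x$ are indexed by a subset of $\supp(\hat x^\omega_k)$ provided that
\begin{equation}\label{eq:MY}
|x(s_0+d)|\ge\|x_{T_0^c}\|_1+C\sigma .
\end{equation}
By \cite[Theorem 3 and Remark 3.3]{FMSY}, condition \eqref{eq:RIP} also implies
\begin{equation}\label{eq:FMSY}
\|\hat x^\omega-x\|_2\le C\sigma/\sqrt k .
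\end{equation}
Here the constants $C$ depend only on $a,\delta,\gamma$. It follows from \eqref{eq:FMSY} that \eqref{eq:MY} can be relaxed to
\begin{equation}\label{eq:known}
|x(s_0+d)|>|x(k+1)|+2C\sigma/\sqrt k .
\end{equation}
We take \eqref{eq:known} as the benchmark.

\subsection{The reweighted thresholding algorithm}

The algorithm receives an $s$-sparse estimate $x^0$, a failure probability $p\in(0,1)$, and numbers $\beta\in(0,1]$ and $\delta\in(0,1)$ with $\delta_{(1+\beta)s}\le\delta$. We assume $N\ge2$ and put $L=\log(N/p)$ and $\kappa=\sqrt\delta$.

Choose $M\ge2$ and a smooth nondecreasing function $\chi$ such that $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[\log M,\infty)$, and $\chi'\le\kappa^{-1}-1$. Define
$$\eta(z)=z\,\chi(\log|z|),\qquad\zeta(z)=z-\eta(z),$$
with $\eta(0)=0$. These functions act on vectors entrywise. They are odd and smooth, and
\begin{equation}\label{eq:eta}
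\eta=0\text{ on }[-1,1],\quad\zeta=0\text{ off }(-M,M),\quad|\zeta|\le M,\quad0\le\eta'\le\kappa^{-1},\quad\Lambda:=\sup|\eta''|<\infty .
\end{equation}
Set
$$\theta=\frac{(1-\kappa)\sqrt\beta}{200M},\qquad J=\left\lceil\frac{\log(2\sqrt s)}{\log(1/\kappa)}\right\rceil .$$
A \emph{scale} is a number $\lambda=\theta^{2j}$ with $j\in\mathbb{Z}$. It is \emph{crowded} if more than $\theta^2s$ entries of $x^0$ have magnitude in $(\theta\lambda,\lambda/\theta]$. These intervals are disjoint, so fewer than $\theta^{-2}$ scales are crowded. The constants $C_1,C_2\ge2$ in Algorithm \ref{alg:RT} depend only on $\beta$ and $\delta$, and are fixed in Proposition \ref{prop:event}.

\begin{algorithm}[ht]
\caption{Reweighted thresholding}\label{alg:RT}
\begin{algorithmic}[1]
\STATE \textbf{Input} $A$, $y=Ax$, an $s$-sparse vector $x^0$, and $p,\beta,\delta$
\STATE \textbf{Output} $\hat x$
\STATE \textbf{Initialize} $\hat x=x^0$, $Q=\R^N$, and a scale $\lambda_0$ with $\theta\lambda_0>\max\{\|x^0\|_\infty,\|A^Ty\|_\infty\}$
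\STATE If $s<C_1L$, stop
\FOR{each uncrowded scale $\lambda\le\lambda_0$, in decreasing order}
\STATE Set $z=x^0$ and repeat $J$ times: $u=\lambda\eta(z/\lambda)$, $z=u+A^T(y-Au)$ \label{line:it}
\STATE $u_\lambda=\lambda\eta(z/\lambda)$ \label{line:u}
\STATE $Q=Q\cap\{u:\|u-u_\lambda\|_\infty\le C_2\sqrt L\,\lambda\}$
\STATE If $Q$ contains no point within $\ell_2$ distance $\lambda\sqrt s$ of $x^0$, stop
\STATE Set $\hat x$ to the point of the box $Q$ nearest to $x^0$
\ENDFOR
\end{algorithmic}
\end{algorithm}

If the loop never stops, then $\hat x$ converges to $x^0$, and this limit is the output. Each scale costs $O(\log s)$ multiplications by $A$ and $A^T$.

The vector $u$ in line \ref{line:it} minimizes $\frac12\|u-z\|_2^2+\sum_i\mathrm{w}_i|u_i|$ for weights that are recomputed at every step. They equal $\lambda$ where $|z_i|\le\lambda$, vanish on the current support estimate $\{i:|z_i|\ge M\lambda\}$, and vary continuously in between. The iteration is a form of iterative thresholding \cite{BD} with a smooth variant of firm shrinkage \cite{GB}. The intersection of boxes is Lepski's method of adaptation \cite{Lepski}.

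\section{Theoretical results}\label{sec:theory}

We say that $x$ has \emph{random signs} if $x_i=\xi_ib_i$, where the magnitudes $b_i\ge0$ are fixed and $\xi$ is uniform on $\{-1,1\}^N$. Unless stated otherwise, $C$ denotes constants that depend only on $\beta$ and $\delta$.

\begin{thm}\label{thm:main}
Suppose that $\delta_{(1+\beta)s}\le\delta<1$ and that $x$ has random signs. With probability at least $1-p$, for every $s$-sparse vector $x^0$, the output of Algorithm \ref{alg:RT} satisfies
\begin{equation}\label{eq:main}
\|\hat x-x\|_\infty\le C\sqrt{\frac{\log(N/p)}{s}}\;\|x^0-x\|_2,\qquad\|\hat x-x\|_2\le C\|x^0-x\|_2 .
\end{equation}
\end{thm}

\begin{rem}
The estimate $x^0$ may depend on the signs in any way. For a fixed signal $x$ measured by $A\,\mathrm{diag}(\xi)$, the theorem applies to the signal $\mathrm{diag}(\xi)x$, which has random signs.
\end{rem}

Before proving the theorem, we deduce the improvement of \eqref{eq:MY} and \eqref{eq:known}.

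\begin{cor}\label{cor:support}
Suppose that \eqref{eq:RIP} holds and that $x$ has random signs. Run Algorithm \ref{alg:RT} with $s=2k$, $\beta=\min\{1,(a-1)/2\}$ and $x^0=\hat x^\omega_{2k}$. With probability at least $1-p$, simultaneously for all sets $\wT$ of size $k$ and accuracy at least $\alpha$,
$$\|\hat x-x\|_\infty\le\Delta:=\frac{C\sigma\sqrt{\log(N/p)}}{k},\qquad\|\hat x-x\|_2\le\frac{C\sigma}{\sqrt k},$$
where $C$ depends only on $a,\delta,\gamma$. In particular, $\supp(\hat x_k)$ contains the indices of the $s_0+d$ largest entries of $x$ whenever
\begin{equation}\label{eq:new}
|x(s_0+d)|>|x(k+1)|+2\Delta .
\end{equation}
\end{cor}

\begin{proof}
Removing the $q$ largest entries of a vector $g$ leaves a vector of $\ell_2$ norm at most $\|g\|_1/\sqrt q$. Take for $g$ the part of $x$ outside $T_0\cup\wT$, so that $\|g\|_1\le\sigma$, and take $q=2k-|T_0\cup\wT|\ge k/2$. This gives $\|x-x_{2k}\|_2\le\sigma\sqrt{2/k}$. By the optimality of $x^0$ as a $2k$-term approximation of $\hat x^\omega$, and by \eqref{eq:FMSY},
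$$\|x^0-x\|_2\le2\|\hat x^\omega-x\|_2+\|x-x_{2k}\|_2\le C\sigma/\sqrt k .$$
Since $(1+\beta)s\le(a+1)k$, Theorem \ref{thm:main} gives both error bounds. If $|x_j|>|x(k+1)|+2\Delta$, then $|\hat x_j|>|x(k+1)|+\Delta\ge|\hat x_l|$ for each of the $N-k$ indices $l\notin T_0$. Hence $j\in\supp(\hat x_k)$.
\end{proof}

\begin{rem}
Suppose that $|x(i)|=i^{-q}$ with $q>1$ and $N\ge2k$, and fix $\omega>0$ and $p$. Up to constant factors, the right-hand sides of \eqref{eq:MY}, \eqref{eq:known} and \eqref{eq:new} are exceeded by the largest
$$k^{1-1/q},\qquad k^{1-1/(2q)},\qquad k/(\log N)^{1/(2q)}$$
entries of $x$, respectively.
\end{rem}

\begin{rem}
Condition \eqref{eq:RIP} is needed only for the starting point. Any decoder with $\ell_2$ error at most $C\|x-x_k\|_1/\sqrt k$ can be used instead, provided that $\delta_{tk}$ is bounded away from one for some fixed $t>1$. The same proof then works with $s=\lfloor(1+t)k/2\rfloor$, and with $\|x-x_k\|_1$ in place of $\sigma$. This covers the higher order RIP conditions of \cite{CZ,CLW}.
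\end{rem}

The proof of Theorem \ref{thm:main} has three steps. First, at a suitable scale, line \ref{line:it} converges to a limit that does not depend on $x^0$. Second, we bound the sum of the squared changes in one entry of the error caused by flipping each sign. Third, the error is an odd function of the signs, so it concentrates around zero. Entrywise bounds for random designs are often derived from such one-coordinate perturbations \cite{EK}. Here the matrix is deterministic, and the main work is in Lemma \ref{lem:influence}.

Let $\xi^i$ denote $\xi$ with its $i$th sign flipped. We use the following consequence of the logarithmic Sobolev inequality on the cube \cite[Section 5.2]{BLM}: for $t>0$,
\begin{equation}\label{eq:cube}
\sum_i\big(f(\xi)-f(\xi^i)\big)_+^2\le V\ \text{ for all }\xi\quad\Longrightarrow\quad\Prob(f>\mathbb{E}f+t)\le e^{-t^2/V}.
\end{equation}
We write $\|W\|$ and $\|W\|_F$ for the operator and Frobenius norms of a matrix, $W_i$ for its columns, and $e_i$ for the standard basis vectors. The first lemma is a standard block estimate, as used in \cite{KW}.

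\begin{lem}\label{lem:tail}
Suppose that $\delta_s\le1$, $\|g\|_\infty\le\tau$ and $\|g\|_2\le\tau\sqrt s$. Then $W=A\,\mathrm{diag}(g)$ satisfies
$$\|W\|\le2\tau,\qquad\|W\|_F\le\tau\sqrt{2s},\qquad\Prob(\|W\xi\|_2>6\tau\sqrt s)\le e^{-s}.$$
\end{lem}

\begin{proof}
Split the indices into blocks $I_1,I_2,\dots$ of size $s$, in decreasing order of $|g_i|$. Then $\sum_l\|g_{I_l}\|_\infty^2\le\tau^2+\|g\|_2^2/s\le2\tau^2$, and so
$$\|Wf\|_2\le\sqrt2\sum_l\|g_{I_l}\|_\infty\|f_{I_l}\|_2\le2\tau\|f\|_2 .$$
The columns of $A$ have norm at most $\sqrt2$, which gives the second bound. If $W\xi\ne0$, then $\|W\xi\|_2-\|W\xi^i\|_2\le2|\langle W_i,W\xi\rangle|/\|W\xi\|_2$. Thus \eqref{eq:cube} applies to $\|W\xi\|_2$ with $V=16\tau^2$. The mean is at most $\|W\|_F$, and we take $t=4\tau\sqrt s$.
\end{proof}

\subsection{The iteration at one scale}

From now on assume $s\ge\theta^{-2}$, and put
$$m=\lfloor\beta s/4\rfloor\ge\beta s/8\ge2,\qquad r=\sqrt{m/2}\ge\sqrt{\beta s}/4,\qquad c_0=(1-\kappa)^{-1}.$$
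Fix a scale $\lambda$. After dividing $x$ and $x^0$ by $\lambda$, we may assume $\lambda=1$. Let $H=\{i:b_i>2\theta\}$, and let $\bar x$ agree with $x$ on $H$ and vanish elsewhere. We call the scale \emph{good} if
\begin{equation}\label{eq:good}
|H|\le s+m,\qquad\|x_{H^c}\|_2\le3\theta\sqrt s,\qquad|\{i\in H:b_i\le M\}|\le2\theta^2s .
\end{equation}
This property depends only on the magnitudes. We assume it throughout this subsection.

Call a set $S$ \emph{admissible} if $S\supseteq H$ and $|S\setminus H|\le m$. Define the norm
$$|v|_*=\max\{\|v_S\|_2:S\text{ admissible}\},$$
which satisfies $\|v\|_\infty\le|v|_*\le\|v\|_2$. Put $B=I-A^TA$. The union of two admissible sets has at most $s+3m\le(1+\beta)s$ elements. Therefore
\begin{equation}\label{eq:B}
|Bf|_*\le\delta\|f\|_2\ \text{ if $f$ is supported on an admissible set},\qquad|A^Tg|_*\le\sqrt2\,\|g\|_2\ \text{ for all }g .
\end{equation}
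Let $W=A\,\mathrm{diag}(b-|\bar x|)$, so that $W\xi=A(x-\bar x)$. One step of line \ref{line:it} applies the map
$$\Phi_v(z)=\bar x+B(\eta(z)-\bar x)+v$$
with $v=A^TW\xi$. We study this map on the convex sets
$$\mathcal Z=\{z:|z-\bar x|_*\le r\},\qquad\mathcal V=\{v:|v|_*\le20M\theta\sqrt s\}.$$

\begin{lem}\label{lem:contract}
Every $z\in\mathcal Z$ has fewer than $m/2$ entries outside $H$ with $|z_l|>1$. For $v\in\mathcal V$, the map $\Phi_v$ is a $\kappa$-contraction of $\mathcal Z$ in the norm $|\cdot|_*$. Its unique fixed point $z(v)\in\mathcal Z$ satisfies
\begin{equation}\label{eq:fixed}
|z(v)-\bar x|_*\le c_0\big(\|\zeta(\bar x)\|_2+|v|_*\big)\le r/2 .
\end{equation}
\end{lem}

\begin{proof}
If there were $\lceil m/2\rceil\le m$ such entries, we would have $|z-\bar x|_*^2>m/2=r^2$. It follows that, for $z,z'\in\mathcal Z$, the vector $\eta(z)-\eta(z')$ is supported on an admissible set. By \eqref{eq:eta} and \eqref{eq:B},
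$$|\Phi_v(z)-\Phi_v(z')|_*\le\delta\kappa^{-1}|z-z'|_*=\kappa|z-z'|_* .$$
The last condition in \eqref{eq:good} gives $\|\zeta(\bar x)\|_2\le2M\theta\sqrt s$. Hence
\begin{equation}\label{eq:small}
|\Phi_v(\bar x)-\bar x|_*\le\|\zeta(\bar x)\|_2+|v|_*\le22M\theta\sqrt s\le(1-\kappa)r/2 .
\end{equation}
So $\Phi_v$ maps $\mathcal Z$ into itself, and the contraction principle applies.
\end{proof}

The next lemma compares the fixed points for many different perturbations of $v$. Its conclusion is independent of $s$ and $N$.

\begin{lem}\label{lem:influence}
Let $v$ and $v+v_1,\dots,v+v_N$ belong to $\mathcal V$. Suppose that
\begin{equation}\label{eq:bessel}
\sum_i\langle v_i,f\rangle^2\le K^2\|f\|_2^2\ \text{ for all $f$ supported on an admissible set},\qquad\sum_i|v_i|_*^2\le K^2m .
\end{equation}
Then there is a constant $C_K$, depending only on $K$ and $\delta$, such that for every $j$,
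$$\sum_i\big(z_j(v+v_i)-z_j(v)\big)^2\le C_K^2 .$$
\end{lem}

\begin{proof}
For $t\in[0,1]$, let $z^i(t)=z(v+tv_i)$ and $D^i(t)=\mathrm{diag}(\eta'(z^i(t)))$. At $t=0$ these do not depend on $i$, and we write $D^0$ for the common matrix. By Lemma \ref{lem:contract}, each $D^i(t)$ has fewer than $m/2$ nonzero entries outside $H$. Thus \eqref{eq:B} gives $|BD^i(t)g|_*\le\kappa|g|_*$ for all $g$. So $I-BD^i(t)$ is invertible, and its inverse has norm at most $c_0$ with respect to $|\cdot|_*$.

The fixed points lie in the interior of $\mathcal Z$. By the implicit function theorem, $z^i$ is continuously differentiable and $\dot z^i=v_i+BD^i\dot z^i$. The first condition in \eqref{eq:bessel} implies $|v_i|_*\le K$. Consequently,
\begin{equation}\label{eq:speed}
|\dot z^i(t)|_*\le c_0|v_i|_*\le c_0K,\qquad|z^i(t)-z^i(0)|_*\le c_0|v_i|_* .
\end{equation}

Fix $j$, and let $f$ be the $j$th row of $(I-BD^0)^{-1}$, viewed as a column vector. We have $|\langle f,g\rangle|\le c_0|g|_*\le c_0\|g\|_2$ for all $g$, so $\|f\|_2\le c_0$. The identity $f=e_j+D^0Bf$ shows that $f$ is supported on an admissible set. Therefore $q=Bf$ satisfies $|q|_*\le c_0$. From
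$$(I-BD^0)\dot z^i=v_i+B(D^i-D^0)\dot z^i$$
we obtain $\dot z^i_j=\langle f,v_i\rangle+\langle(D^i-D^0)q,\dot z^i\rangle$. The diagonal of $D^i-D^0$ is supported on an admissible set. Hence \eqref{eq:speed} gives
\begin{equation}\label{eq:pointwise}
|\dot z^i_j|\le|\langle f,v_i\rangle|+c_0K\,\|(D^i-D^0)q\|_2 .
\end{equation}

We now sum over $i$. Define the continuous function
$$\mu(t)=\max_l\Big(\sum_i\big(z^i_l(t)-z^i_l(0)\big)^2\Big)^{1/2}.$$
Let $S$ be an admissible set consisting of $H$ and the indices of the $m$ largest entries of $q$ outside $H$, or of all indices if fewer than $m$ lie outside $H$. Then $\|q_S\|_2\le c_0$, and $|q_l|\le c_0/\sqrt m$ for $l\notin S$. Since $\eta'$ is $\Lambda$-Lipschitz, the indices in $S$ contribute
$$\sum_{l\in S}q_l^2\sum_i(D^i_{ll}-D^0_{ll})^2\le c_0^2\Lambda^2\mu(t)^2 .$$
For the other indices we use the admissible support of $D^i-D^0$, together with \eqref{eq:speed} and \eqref{eq:bessel}:
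$$\sum_{l\notin S}q_l^2\sum_i(D^i_{ll}-D^0_{ll})^2\le\frac{c_0^2\Lambda^2}{m}\sum_i|z^i(t)-z^i(0)|_*^2\le c_0^4\Lambda^2K^2 .$$
Inserting these estimates in \eqref{eq:pointwise} yields
$$\Big(\sum_i\dot z^i_j(t)^2\Big)^{1/2}\le c_0K+c_0^2K\Lambda\big(\mu(t)+c_0K\big).$$
This holds for every $j$. By Minkowski's inequality,
$$\mu(t)\le c_0K+c_0^3K^2\Lambda+c_0^2K\Lambda\int_0^t\mu(t')\,dt' .$$
Gr\"onwall's inequality now gives $\mu(1)\le C_K:=(c_0K+c_0^3K^2\Lambda)\exp(c_0^2K\Lambda)$.
\end{proof}

Put $R=18\theta\sqrt s$. Lemma \ref{lem:tail} with $\tau=3\theta$ gives
\begin{equation}\label{eq:W}
\|W\|\le6\theta,\qquad\|W\|_F\le R/4,\qquad\Prob(\|W\xi\|_2>R)\le e^{-s}.
\end{equation}
Let $\pi$ be the projection onto the Euclidean ball of radius $R$ in $\R^n$. Thus $\pi(g)=\psi(g)g$ with $\psi(g)=R/\max\{R,\|g\|_2\}$. For every sign pattern, the vector $v=A^T\pi(W\xi)$ satisfies $|v|_*\le26\theta\sqrt s$ and so lies in $\mathcal V$. We may therefore define
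$$F(\xi)=\eta(z(v))-\bar x .$$
Note that $\bar x$ and $v$ depend on $\xi$, while $H$, $W$ and the norm $|\cdot|_*$ do not.

\begin{lem}\label{lem:conc}
There is a constant $V$, depending only on $\beta$ and $\delta$, such that $\Prob(|F_j|>t)\le2e^{-t^2/V}$ for all $j$ and all $t>0$.
\end{lem}

\begin{proof}
The maps $\eta$ and $\pi$ are odd, and the fixed point is unique. Hence $F(-\xi)=-F(\xi)$ and $\mathbb{E}F=0$. Fix $\xi$, with its corresponding $\bar x$ and $v$. We will find vectors $v_i$ with $v+v_i\in\mathcal V$ such that
\begin{equation}\label{eq:flip}
F(\xi^i)=\eta(z(v+v_i))-\bar x,
\end{equation}
where $z(\cdot)$ always refers to the unflipped vector $\bar x$.

\emph{Flipping a sign in $H$.} Here $v$ is unchanged. Let $\bar x'$ be the flipped vector and $z'$ its fixed point, so that $z'-\bar x'=BF(\xi^i)+v$. Since $\eta$ maps $\R$ onto $\R$, there is a number $d_i$ such that
$$z''=\bar x+(z'-\bar x')+d_ie_i$$
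satisfies $\eta(z'')-\bar x=\eta(z')-\bar x'=F(\xi^i)$. The $i$th entry of this identity gives $d_i=\zeta(z''_i)-\zeta(z'_i)$. Thus $|d_i|\le2M$, however large $b_i$ is. Put $v_i=d_ie_i$. Since $\theta\sqrt s\ge1$, we have $v+v_i\in\mathcal V$, and \eqref{eq:small} shows that $2M\le r/2$. By \eqref{eq:fixed}, $z''\in\mathcal Z$. Moreover $z''=\Phi_{v+v_i}(z'')$, so $z''=z(v+v_i)$ and \eqref{eq:flip} holds.

\emph{Flipping a sign outside $H$.} Here $\bar x$ is unchanged, and \eqref{eq:flip} holds with $v_i=A^TG_i$, where $G_i=\pi(W\xi^i)-\pi(W\xi)$. Let $G$ be the matrix with these columns. As $\pi$ is $1$-Lipschitz, $\|G\|_F\le2\|W\|_F$. To bound $\|G\|$, put $g=W\xi$ and $g^i=W\xi^i=g-2\xi_iW_i$. Then
$$G_i=-2\xi_i\psi(g^i)W_i+\big(\psi(g^i)-\psi(g)\big)g .$$
The first terms form a matrix of norm at most $2\|W\|$. The second term vanishes if $g=0$ or if both $g$ and $g^i$ have norm at most $R$. Otherwise its norm is at most
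$$\big|\|g^i\|_2-\|g\|_2\big|=\frac{\big|4\|W_i\|_2^2-4\xi_i\langle W_i,g\rangle\big|}{\|g^i\|_2+\|g\|_2}\le\frac{4\|W_i\|_2^2}{R}+\frac{4|\langle W_i,g\rangle|}{\|g\|_2}.$$
The $\ell_2$ norm over $i$ of the right-hand side is at most $4\|W\|\|W\|_F/R+4\|W\|\le5\|W\|$. Therefore $\|G\|\le7\|W\|$.

Combining the two cases, for $f$ supported on an admissible set we have
$$\sum_i\langle v_i,f\rangle^2\le4M^2\|f\|_2^2+\|G\|^2\|Af\|_2^2\le C\|f\|_2^2,\qquad\sum_i|v_i|_*^2\le4M^2|H|+2\|G\|_F^2\le Cm .$$
So \eqref{eq:bessel} holds with $K$ depending only on $\beta$ and $\delta$. Lemma \ref{lem:influence} and \eqref{eq:flip} give
$$\sum_i\big(F_j(\xi^i)-F_j(\xi)\big)^2\le\kappa^{-2}C_K^2=:V .$$
Since $\xi$ was arbitrary, we can apply \eqref{eq:cube} to $F_j$ and to $-F_j$.
\end{proof}

\subsection{Choice of the scale}

For any scale $\lambda$, including those above $\lambda_0$, let $u_\lambda$ be defined by lines \ref{line:it} and \ref{line:u}.

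\begin{prop}\label{prop:event}
The constants $C_1,C_2$ can be chosen so that the following holds when $s\ge C_1L$. With probability at least $1-p$, for every $s$-sparse $x^0$ and every uncrowded scale $\lambda$ with $\|x^0-x\|_2\le\theta^2\lambda\sqrt s$,
$$\|u_\lambda-x\|_\infty\le C_2\sqrt L\,\lambda .$$
\end{prop}

\begin{proof}
Take $C_1\ge\theta^{-2}/\log2$, so that $s\ge\theta^{-2}$. We first define an event that involves only the signs. At each good scale, in the normalization $\lambda=1$, we require
\begin{equation}\label{eq:event}
\|W\xi\|_2\le R,\qquad\|F\|_\infty\le C_3\sqrt L .
\end{equation}
Call a scale $\lambda$ \emph{void} if no magnitude $b_i$ lies in $(\theta\lambda/N,M\lambda]$. At a good void scale, $\zeta(\bar x)=0$ and $\|x_{H^c}\|_1\le\theta$. Then $\|W\xi\|_2\le\sqrt2\,\theta$, and \eqref{eq:fixed} gives $\|F\|_\infty\le2\theta c_0/\kappa$. So \eqref{eq:event} holds there for all signs if $C_3$ is large.

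Each $b_i$ lies in $(\theta\lambda/N,M\lambda]$ for at most $1+\log_2(MN/\theta)$ scales. Hence at most $CN^2$ scales are not void. By \eqref{eq:W} and Lemma \ref{lem:conc}, the probability that \eqref{eq:event} fails at some good scale is at most
$$CN^2\big(e^{-s}+2Ne^{-C_3^2L/V}\big).$$
This is at most $p$ when $C_1$ and $C_3$ are large enough.

Suppose now that \eqref{eq:event} holds at every good scale. Let $x^0$ and $\lambda$ be as in the statement, normalize $\lambda=1$, and put $E=\|x^0-x\|_2\le\theta^2\sqrt s$. We check that the scale is good. Outside $\supp(x^0)$, the vector $x$ has norm at most $E$. Thus
$$|H|\le s+\frac{E^2}{4\theta^2}\le s+m,\qquad\|x_{H^c}\|_2\le2\theta\sqrt s+E\le3\theta\sqrt s .$$
If $2\theta<b_i\le M$, then either $|x^0_i|\in(\theta,1/\theta]$ or $|x^0_i-x_i|\ge\theta$. The first case occurs for at most $\theta^2s$ indices, because the scale is uncrowded. The second occurs for at most $E^2/\theta^2\le\theta^2s$ indices. This proves \eqref{eq:good}.

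Furthermore, $|x^0-\bar x|_*\le E+3\theta\sqrt s\le r$, so the iteration starts in $\mathcal Z$. By \eqref{eq:event}, it applies $\Phi_v$ with $v=A^TW\xi=A^T\pi(W\xi)$. After $J$ steps, its distance from $z(v)$ in the norm $|\cdot|_*$ is at most $2r\kappa^J\le1$. Hence
$$\|u_\lambda-x\|_\infty\le\kappa^{-1}+\|F\|_\infty+\|x_{H^c}\|_\infty\le\kappa^{-1}+C_3\sqrt L+2\theta\le C_2\sqrt L$$
for a suitable $C_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $E=\|x^0-x\|_2$. If $s<C_1L$, then $\hat x=x^0$, and \eqref{eq:main} follows from $\|x^0-x\|_\infty\le E$. Otherwise, we work on the event of Proposition \ref{prop:event}. If $E=0$, then every box contains $x^0=x$, and $\hat x=x$.

Let $E>0$, and let $\lambda_*$ be the smallest uncrowded scale with $E\le\theta^2\lambda_*\sqrt s$. Fewer than $\theta^{-2}$ scales are crowded, so $\lambda_*\le CE/\sqrt s$.

Suppose first that $\lambda_*\le\lambda_0$. The boxes at all uncrowded scales $\lambda\ge\lambda_*$ contain $x$, and $E\le\lambda\sqrt s$ at these scales. So the algorithm completes the pass with $\lambda=\lambda_*$. From then on, $\hat x$ lies in the box at scale $\lambda_*$ and within distance $\lambda_*\sqrt s$ of $x^0$.

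Suppose next that $\lambda_*>\lambda_0$. The scale $\lambda_0$ is uncrowded, and $u_{\lambda_*}=u_{\lambda_0}=0$. The first box contains $x^0$, so the first pass is completed. This box lies inside the box at scale $\lambda_*$, which contains $x$. Again $\hat x$ lies in the latter box and within distance $\lambda_*\sqrt s$ of $x^0$.

In both cases,
$$\|\hat x-x\|_\infty\le2C_2\sqrt L\,\lambda_*,\qquad\|\hat x-x\|_2\le E+\lambda_*\sqrt s ,$$
which proves \eqref{eq:main}.
\end{proof}

The same proof shows that ending the loop after the first uncrowded scale below a tolerance $\mathrm{Tol}>0$ replaces $E$ by $E+\sqrt s\,\mathrm{Tol}$ in \eqref{eq:main}. If $y\ne Ax^0$, the computable choice $\mathrm{Tol}=\|y-Ax^0\|_2/(\|A\|\sqrt s)$ changes only the constant.

With a different starting point, the $\ell_1$ norm of the tail can be replaced by its $\ell_2$ norm.

\begin{cor}
Suppose that $\delta_{4k}\le0.1$ and that $x$ has random signs. Let $x^0$ be the $t$th iterate of CoSaMP with sparsity $k$, and run Algorithm \ref{alg:RT} with $s=k$, $\beta=1$ and $\delta=0.1$. With probability at least $1-p-e^{-k}$,
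$$\|\hat x-x\|_\infty\le C\sqrt{\frac{\log(N/p)}{k}}\,\big(\|x-x_k\|_2+2^{-t}\|x\|_2\big).$$
\end{cor}

\begin{proof}
By \cite[Theorem 4.1]{NT}, the vector $x^0$ is $k$-sparse and $\|x^0-x_k\|_2\le2^{-t}\|x_k\|_2+15\|A(x-x_k)\|_2$. The RIP gives $\|A(x_{2k}-x_k)\|_2\le\sqrt2\|x-x_k\|_2$. Lemma \ref{lem:tail} with $\tau=\|x-x_k\|_2/\sqrt k$ gives $\|A(x-x_{2k})\|_2\le6\|x-x_k\|_2$ with probability at least $1-e^{-k}$. Now apply Theorem \ref{thm:main}.
\end{proof}

\section{Sharpness results}\label{sec:sharp}

We first show that the order in \eqref{eq:known} cannot be improved for (w-BP), even with random signs, and that Theorem \ref{thm:main} cannot hold for all signs.

\begin{prop}\label{prop:sqrt}
Fix $a>1$ and $\delta\in(0,1)$. There is $c>0$ such that, for all large $k$, some matrix $A$ with $N\le k/c$ columns and $\delta_{(a+1)k}\le\delta$ has the following properties.
\begin{enumerate}
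\item[(i)] There are magnitudes with $|x(k)|\ge c\sqrt k$, $|x(k+1)|=1$ and $\|x_{T_0^c}\|_1\le k/c$, and support estimates of every accuracy, such that with probability at least $c$ we have $T_0\not\subseteq\supp(\hat x^\omega_k)$ for every $\omega\in[0,1]$.
\item[(ii)] For every estimator $\hat x(y,x^0)$, there is $x\ne0$ such that, with $x^0=0$, we have $\|\hat x-x\|_\infty\ge c\|x^0-x\|_2$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $q=\lceil2(a+1)k/\delta\rceil$, $\rho=\sqrt{\delta q/2}$ and $v=(1,\dots,1,\rho)\in\R^{q+1}$. Let $A$ be block diagonal, with first block $I_{2k}$ and a second block whose rows are an orthonormal basis of $v^\perp$. If $f\in\R^{q+1}$ has at most $(a+1)k$ nonzero entries, then
$$\langle v,f\rangle^2\le\big((a+1)k+\rho^2\big)\|f\|_2^2\le\delta\|v\|_2^2\|f\|_2^2 .$$
Hence $\delta_{(a+1)k}\le\delta$.

For (i), let the first block of $x$ have $k-1$ entries of magnitude $\rho$, one entry of magnitude $\rho/2$, and $k$ zeros. Let the second block be $(\xi_1,\dots,\xi_q,0)$. Choose $\wT$ inside the first block, which allows any accuracy. A solution of (w-BP) equals $x+t(0,v)$, where $t$ minimizes $\sum_{i\le q}|\xi_i+t|+\rho|t|$. On $(0,1)$, this convex function has slope $\sum_{i\le q}\xi_i+\rho$. By the central limit theorem, the slope is negative with probability at least $c$. In that case $t\ge1$, so the last entry of $\hat x^\omega$ is at least $\rho$. It displaces the entry of magnitude $\rho/2$ from the $k$ largest.

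For (ii), the two signals $\pm(0,v)$ both give $y=0$. For one of them, the error in the last entry is at least $\rho\ge\frac12\sqrt\delta\,\|v\|_2$.
\end{proof}

In example (i), take $\delta$ small enough for \eqref{eq:RIP}. The threshold in \eqref{eq:new} with $p=1/k$ is then $O(\sqrt{\log k})$. Thus, for large $k$, the refined estimate identifies all of $T_0$ with probability at least $1-1/k$. On the same signals, (w-BP), including ordinary $\ell_1$ minimization, misses an entry of size $c\sqrt k$ with probability at least $c$.

Finally, we show that the logarithm in \eqref{eq:main} is necessary.

\begin{prop}
Fix $D>2$. There is $c>0$ such that the following holds for all large $N$. If $N\le Ds$ and $A$ has at most $N/2$ rows, then for every estimator $\hat x(y,x^0)$ there are magnitudes, not all zero, for which $x^0=0$ and random signs give
$$\|\hat x-x\|_\infty\ge c\sqrt{\frac{\log N}{s}}\;\|x^0-x\|_2$$
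with probability at least $1/2$.
\end{prop}

\begin{proof}
Let $x$ be a standard Gaussian vector, and let $P$ be the orthogonal projection onto $\ker A$. Then $Px$ is independent of $y$, and $x-Px$ is a function of $y$. A centered Gaussian measure of a symmetric convex set does not increase under translation of the set \cite{Anderson}. Therefore
$$\Prob(\|\hat x-x\|_\infty\le t)\le\Prob(\|Px\|_\infty\le t).$$
Since $P$ has trace at least $N/2$, at least $N/3$ of its diagonal entries are at least $1/4$. Each row has at most $64$ entries of magnitude above $1/8$. A greedy selection therefore gives at least $N/200$ coordinates of $Px$ whose pairwise differences have variance at least $1/4$.

By Sudakov's inequality \cite[Chapter 13]{BLM}, $\mathbb{E}\|Px\|_\infty\ge2c'\sqrt{\log N}$ for an absolute constant $c'>0$. Gaussian concentration shows that $\|Px\|_\infty>c'\sqrt{\log N}$ with probability tending to one. Consequently, with probability tending to one,
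$$\|\hat x-x\|_\infty>c'\sqrt{\log N}\qquad\text{and}\qquad0<\|x\|_2\le2\sqrt{Ds}.$$
The signs of $x$ are uniform and independent of its magnitudes. Conditioning on the magnitudes completes the proof.
\end{proof}

For $D$ large in terms of $\delta$, normalized Gaussian matrices with $N=Ds$ columns and $\lfloor N/2\rfloor$ rows satisfy $\delta_{2s}\le\delta$ with high probability. The entrywise bound of Theorem \ref{thm:main} is therefore optimal, up to its constant, as a guarantee for the class of RIP matrices.

\end{document}
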